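# A Robot without a Compass Can Need Superpolynomial Time to Tell Two Corridors Apart

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how long a robot must explore in order to learn which of two known circular corridors it is in. Each corridor has at most $n$ cells, marked 0 or 1, and the robot reads the marks perfectly. It has no compass, and on each step it is turned around, without noticing, with probability $p$. If $p=O((\log n)/n)$, polynomially many steps always suffice. If $n^{-1+\eta}\le p\le 1/2$ for a fixed $\eta>0$, we construct two corridors that can be distinguished in the long run, but for which every policy needs $\exp(\exp(\Omega(\sqrt{\log n})))$ steps. This exceeds every quasipolynomial in $n$, and it holds for adaptive policies with unlimited memory and computation. The case $p=1/2$ gives the same worst-case bound for distinguishing two-colored cycles by simple random walk.

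A delivery robot leaves an elevator, unsure whether it has reached the fourth floor or the seventh. Each floor is one circular corridor with doors at irregular intervals. The robot has an exact map of each, the maps are different, and its door sensor never fails. It has just one defect: once in a long while it gets turned around and carries on in the wrong direction.

It seems that a few circuits should settle the matter. The robot could drive to a place where the maps disagree, look carefully, and repeat the experiment until it was confident. But it can recognize that place only from the doors nearby, and it can measure the distance between two doors only if it keeps its heading on the way. We will see that this difficulty can be made to compound, from the scale of a few doors up to the scale of the building.

## 1 Introduction

Kaelbling, Littman and Cassandra [9] motivate partially observable Markov decision processes (POMDPs) with an unreliable office robot that may not know which floor it is on. They ask how such a robot can navigate when it is given a map. Their framework describes the best possible behavior, including actions taken purely for information, and their algorithm computes it for any finite horizon.

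We ask how good the best possible behavior is. The question concerns the number of actions that an optimal policy must take, so faster planning algorithms have no bearing on it. Exponential lower bounds are known for POMDPs with freely designed dynamics [10]. A corridor offers much less freedom. Its dynamics are the same everywhere, every move can be undone, and a random walk visits every cell in $O(n^2)$ expected steps. Only the marks can be chosen.

Our main contribution is to show that the marks are enough to defeat every policy for longer than any quasipolynomial time. We also locate, up to a factor $n^{o(1)}$, the error rate at which this begins: about one error per circuit. The proof rests on a change of scale that turns a corridor whose marks are rarely seen into one whose marks are seen far more rarely.

The result concerns worst-case maps. It requires that the robot have no compass and that its heading can be lost on any step. The bound is weaker than $\exp(n^c)$ for every $c>0$, and we do not know whether it is tight.

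Section 2 defines the model and states the results. Section 3 develops the change of scale, and Section 4 uses it to construct the floors. Section 5 discusses earlier work.

## 2 Corridor POMDPs

### 2.1 Basic Framework

A *corridor* is a sequence $x\in\{0,1\}^{\mathbb Z}$, with one mark for each cell. A *ring* of $n$ cells is a corridor of period $n$, with positions taken modulo $n$. Two rings of $n$ cells are *different* if no rotation or reflection carries one to the other.

Fix an error rate $0<p\le 1/2$. The robot behaves as follows.

- Its state is a cell $u$ and a heading $h\in\{-1,+1\}$.
- The action AHEAD attempts a move to $u+h$, and the action BACK attempts a move to $u-h$.
- With probability $p$, independently on each step, an *error* occurs and the robot moves to the other neighbor.
- The robot then faces the direction in which it actually moved, and observes the mark of its new cell.

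The robot's *record* is its sequence of actions and observations. A *policy* chooses the next action as an arbitrary function of the record and a private random seed. When $p=1/2$ the actions have no effect, and the robot performs a simple random walk.

We write $\|P-Q\|$ for total variation distance. Logarithms are natural. The letters $c$ and $C$ denote positive absolute constants, which may change from line to line.

### 2.2 Telling Floors Apart

The main theorem gives two stretches of corridor that can be exchanged anywhere, any number of times, with almost no effect on what the robot experiences.

**Theorem 1.** *There are absolute constants $c,C>0$ with the following property. Let $0<p\le1/2$, and let $L$ satisfy $\kappa:=pL/\log(1/p)\ge C$. Then there are distinct binary words $A$ and $B$, of equal length at most $L$, such that the following holds.*

*Take any two corridors formed by concatenating copies of $A$ and $B$. In each, start the robot on the first cell of any copy, with either heading. For every policy and every $T$, the two distributions of the $T$-step record are at distance at most*
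$$T\,\exp\!\big(-\exp(c\sqrt{\log\kappa}\,)\big).$$

**Corollary 2.** *Let $0<\eta<1$, let $n$ be sufficiently large in terms of $\eta$, and let $n^{-1+\eta}\le p\le 1/2$. There are two different rings of equal length at most $n$, each with a known starting state, with these properties.*

1. *Any policy that names the ring within $T$ steps, and is correct with probability at least $2/3$ on each ring, has $T\ge\exp(\exp(c\sqrt{\eta\log n}))$.*
2. *Some policy names the ring with error probability tending to zero as $T\to\infty$.*

PROOF. Apply Theorem 1 with $L=n/2$, so that $\kappa\ge n^{\eta/2}$ for large $n$. Use the rings $AA$ and $BA$. The first is invariant under rotation by $|A|$ and the second is not, so they are different. A successful policy must produce distributions at distance at least $1/3$, which gives part 1.

For part 2, let $R(d)$ be the average of $x_ux_{u+d}$ around the ring. This is an even function of $d$. We have $R(|A|)=R(0)$ on the first ring and $R(|A|)<R(0)$ on the second. Hence there is a least $t\ge0$ at which the two rings have different values of $R(t)$.

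Choose actions uniformly at random, so that the robot's displacement is a simple random walk $S_t$. By the ergodic theorem for finite Markov chains, the average product of observations $t$ steps apart converges to $\sum_{|d|\le t}\Pr(S_t=d)R(d)$. This limit differs between the rings. ∎

In the language of [9], we have a POMDP with at most $4n$ states: a floor, a cell and a heading. Give the floors equal prior probability, and give reward 1 for a correct final guess. The optimal $T$-step value tends to 1 as $T\to\infty$, but it is $1/2+o(1)$ for every horizon $T\le\exp((\log n)^{O(1)})$.

The range of error rates in Corollary 2 is nearly the largest possible.

**Proposition 3.** *If $p<1/2$, any two different rings of $n$ cells can be distinguished from any starting state, with error probability at most $1/3$, in $O(n(1-2p)^{-2n})$ steps. This is polynomial when $p=O((\log n)/n)$.*

PROOF. In a trial of $n$ steps, choose BACK independently with probability $p$ on each step. If the marks read form a rotation of the first ring or of its reversal, score $(-1)^j$, where $j$ is the number of BACK actions. Otherwise score 0.

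On one step, the signed weight of actually continuing straight is $(1-p)^2-p^2=1-2p$. The signed weight of actually reversing is $(1-p)p-p(1-p)=0$. From every state, the expected score is therefore $(1-2p)^n$ on the first ring and 0 on the second. By Azuma's inequality, $O((1-2p)^{-2n})$ trials suffice. ∎

## 3 Changing Scale

### 3.1 Dim Corridors

We use an auxiliary model in which marks are seldom visible. In a *dim corridor of visibility* $\varepsilon\in(0,1)$, the binary marks lie on the edges between cells. Each step has three parts, using independent randomness.

1. With probability $1/2$ the robot is *spun*: its heading is replaced by a uniformly random one. It is told whether a spin occurred, but not the result.
2. With probability $\varepsilon$ it gets a *glimpse*: it is told the marks on the edge ahead of it and the edge behind it.
3. It chooses AHEAD or BACK, moves accordingly without error, and faces the direction in which it moved.

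Until the first glimpse, the record does not depend on the marks or on the starting state. Consequently, the $T$-step records of a policy in any two dim corridors of visibility $\varepsilon$ are at distance at most $T\varepsilon$.

We call the model of Section 2 the *actual* model. The rest of this section applies to either model.

### 3.2 Blocks and Passages

A *block* is a finite stretch of corridor, running from one cell to another, that is unchanged by reversal. In the actual model we require its end cells to have mark 0. Blocks are glued by identifying end cells, and the shared cells are called *joints*. The robot is not told when it is at a joint. For blocks $A,B$ and a sequence $z\in\{0,1\}^{\mathbb Z}$, let $z[A,B]$ be the corridor obtained by using $A$ for each 0 and $B$ for each 1.

Suppose that, between steps, the robot stands at a joint with block $U$ ahead and block $V$ behind. A *passage* lasts until it first reaches a different joint. Passages end with probability 1, because each step has a probability bounded away from zero of going in either given direction.

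The *outcome* of a passage consists of its record and the side, ahead or behind, on which it ends. For a deterministic policy, let $P_{UV}$ be the distribution of the outcome. For any measure $P$ on outcomes, let $P^*$ be the measure obtained by exchanging the two sides.

We say that $A$ and $B$ are *$\delta$-alike* if every deterministic policy satisfies
$$\|P_{UV}-P_{AA}\|\le\delta\quad\text{for all }U,V\in\{A,B\},\tag{1}$$
$$\|P_{AA}-P_{AA}^*\|\le 0.45.\tag{2}$$
Condition (1) says that a passage reveals little about the blocks. Condition (2) says that the robot often cannot tell which way it went.

### 3.3 Simulating a Policy

When blocks are alike, we can treat each as a single edge of a dim corridor.

**Lemma 4.** *Let $A,B$ be $\delta$-alike, with $0<\delta\le1/120$. For every policy $\pi$ there is a policy $\pi'$ for dim corridors of visibility $6\delta$ with the following property. For every $z$ and every starting state, $\pi'$ running in $z$ generates a record distributed exactly as the record of $\pi$ in $z[A,B]$, started from the corresponding joint and heading. It generates the first $T$ steps of that record within $T$ of its own steps.*

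PROOF. The policy $\pi'$ draws the seed of $\pi$, and then simulates one passage on each step. Given the seed and the record so far, the continuation of $\pi$ is a deterministic policy. It determines four distributions $P_{UV}$.

Let $\mu$ be their pointwise minimum. By (1), $\mu$ is obtained from $P_{AA}$ by removing mass at most $3\delta$. By (2), the measure $\min(\mu,\mu^*)$ has mass at least $0.55-6\delta\ge1/2$. Normalize it to obtain a distribution $Q_0$, which satisfies $Q_0=Q_0^*$ and $\frac12Q_0\le\mu$. The measure $\mu-\frac12Q_0$ has mass at least $\frac12-3\delta$; normalize it to obtain $Q_1$. There are then distributions $R_{UV}$ such that
$$P_{UV}=\tfrac12\,Q_0+\tfrac12(1-6\delta)\,Q_1+\tfrac12(6\delta)\,R_{UV}.$$

The three terms correspond to three cases for $\pi'$.

- If it is spun, it draws a record from $Q_0$ and moves ahead. Its direction is uniform and independent of that record, as $Q_0=Q_0^*$ requires.
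- If it is not spun and gets no glimpse, it draws an outcome from $Q_1$ and moves to the indicated side.
- If it is not spun and gets a glimpse, it knows $U$ and $V$. It draws an outcome from $R_{UV}$ and moves to the indicated side.

The record and direction thus have joint distribution $P_{UV}$. Both the simulated robot and the simulating robot finish facing their direction of travel, so the argument repeats on the next step. Every passage contains at least one step. ∎

## 4 Constructing the Floors

We first show that a perfect sensor can be made to behave like a dim one. We then show how to reduce the visibility from $\varepsilon$ to $\varepsilon^{3/2}$, using blocks whose length is only polylogarithmic in $1/\varepsilon$.

### 4.1 Dimming a Perfect Sensor

While the robot sees nothing but zeros, a deterministic policy executes a fixed sequence of actions. We need two facts that hold for every such sequence. They are proved in the appendix.

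**Lemma 5.** *In the actual model, fix an infinite sequence of actions. Let $Y_t$ and $H_t$ be the position and heading after $t$ steps.*

*(a) Let $\tau$ be the first time at which the robot reaches an endpoint of a given finite interval containing $Y_0$. Then $|\mathbb E Y_\tau-Y_0|\le1/p$.*

*(b) There is an absolute constant $C_1$ such that, if $r\ge3$ and $r\ge C_1(\log r)/p$, some time $T_0$ depending only on $p$, $r$ and the actions has two properties. First,*
$$\Pr\Big(\max_{t\le T_0}|Y_t-Y_0|>r\Big)\le 1/r.$$
*Second, moving the start by two cells changes the distribution of $(Y_{T_0},H_{T_0})$ by at most $C(\log r)/r$.*

Part (b) says that the robot forgets a small displacement before it can travel far.

**Lemma 6.** *For every $\delta>0$ there is a constant $K(\delta)$ such that, for every $0<p\le1/2$, the actual model has two $\delta$-alike blocks of length at most $K(\delta)\,p^{-1}\log(1/p)$. The blocks have lengths $2s$ and $2s+4$, and each has a single 1, at its center.*

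PROOF. Let $s$ be a multiple of 8 and put $r=s/8$. Let $A$ be the shorter block and $B$ the longer. We prove that both distances in (1) and (2) are at most $C(\log r)/(pr)$ whenever Lemma 5(b) applies and $s\ge8/p$. This suffices: taking $s$ to be about $K p^{-1}\log(1/p)$ makes the bound $O((\log K)/K)$, uniformly in $p$.

*Condition (1).* Run robot 1 between two copies of $A$, and robot 2 between $U$ and $V$. Both start at 0 with heading $+1$.

Call the cells $js$, for $-2\le j\le2$, the *stations* of robot 1. They are its three joints and its two marked cells. The corresponding stations of robot 2 are $js+o_j$, where $o_0=0$ and consecutive offsets differ by 0 or 2.

Initially station 0 is *current*. A *switch* occurs when robot 1 comes within $s/4$ of a station other than the current one, and that station then becomes current. We try to keep the headings equal and robot 2 at offset $o_j$ from robot 1, where $j$ is the current station.

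Once this alignment holds, giving both robots the same errors preserves it until the next switch. During that time they can visit only the current station, and they do so together. Their records therefore agree, and if the passage ends it ends for both.

At a switch, the required offset changes by 0 or $\pm2$. Apply Lemma 5(b) to the actions that the policy would take if it saw only zeros from then on. We can couple the errors of the next $T_0$ steps so that, except with probability $C(\log r)/r$, neither robot strays more than $r$ cells and they finish with equal headings and the new offset. On this event, neither robot meets a station and no further switch occurs during those steps. Thus $\|P_{UV}-P_{AA}\|$ is at most $C(\log r)/r$ times the expected number of switches made by robot 1.

Two observations bound that expectation.

- After a switch, robot 1 is at distance $s/4$ from the new station. If it retreats to distance $3s/4$, it switches back. By Lemma 5(a), it reaches the station first with probability at least $(s/2-1/p)/(3s/4)\ge1/2$.
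- After a visit to a marked cell, the next switch is toward the outer joint with probability at least $p$. To see this, consider the path up to that switch, and toggle the error on the step that last leaves the marked cell. This reflects the rest of the path and preserves the record. It is a bijection from inward paths to outward paths, and it multiplies probabilities by at least $p/(1-p)$.

A switch away from station 0 always makes a marked cell current. So, after any switch, the passage ends with at most two further switches with probability at least $p/4$. The expected number of switches is therefore at most $12/p$.

*Condition (2).* Start two robots at the joint between two copies of $A$, with opposite headings. If sides are named from the first robot's point of view, their outcomes have distributions $P_{AA}$ and $P_{AA}^*$.

Give them independent errors until their headings agree. While both see only zeros, this happens with probability $2p(1-p)\ge p$ on each step. The corresponding geometric waiting time $\tau$ has mean at most $1/p$, and exceeds $s/4$ with probability at most $4/(ps)$.

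If $\tau\le s/4$, the robots are within $s/4$ of the start, at an even distance of at most $2\tau$ from each other. By Lemma 5(b) and the triangle inequality, we can make their states coincide before either reaches a marked cell, except with probability $C\tau(\log r)/r+2/r$. From then on we give them the same errors. The total probability of failure is at most $C(\log r)/(pr)$. ∎

### 4.2 Making a Dim Corridor Dimmer

The next blocks are designed so that a single glimpse is almost worthless. To learn anything substantial, the robot needs two glimpses in the same passage.

**Lemma 7.** *There is an absolute constant $\varepsilon_0>0$ such that, for every $0<\varepsilon\le\varepsilon_0$, dim corridors of visibility $\varepsilon$ have two distinct blocks that are $(\varepsilon^{3/2}/6)$-alike. The blocks have the same number of ones and the same length, which is at most $C\log^7(1/\varepsilon)$.*

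PROOF. Set
$$m=\lceil\log(1/\varepsilon)\rceil,\qquad N=m^3,\qquad k=512N^2m,\qquad D=7k.$$
We assume throughout that $m$ is sufficiently large.

*The blocks.* Extend a word $\alpha\in\{0,1\}^N$ by setting $\alpha_0=\alpha_{N+1}=0$. Its *signature* is the list of integers
$$\sum_{\substack{0\le u\le N\\ u\equiv e\ (\mathrm{mod}\ 2)}}u^j\,\mathbf 1[(\alpha_u,\alpha_{u+1})=g],\qquad g\in\{0,1\}^2,\quad e\in\{0,1\},\quad 0\le j<m.$$
There are at most $(N+2)^{8m^2}<2^N$ signatures, so two distinct words $\alpha,\beta$ have the same one. The entries with $j=0$ show that they have the same number of ones. Using a superscript $R$ for reversal, define the blocks by their edge marks:
$$A=0^D\,\alpha\,0\,\alpha^R\,0^D,\qquad B=0^D\,\beta\,0\,\beta^R\,0^D.$$
Their common length is $\ell=2D+2N+1=O(m^7)$.

Fix a deterministic policy. A passage starts at 0 and ends at $\pm\ell$. For the analysis, we let the robot continue on $\mathbb Z$ after the passage ends.

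*The length of a passage.* Suppose first that all glimpses are suppressed. The actions are then determined by the times of the spins.

Call a step *free* if both it and the next step begin with a spin. Given the spin times, the displacements at free steps are independent fair signs. Changing one of them changes no other displacement.

Among the first $16\ell^2$ odd-numbered steps, the number $F$ of free steps is binomial with success probability $1/4$. Thus $\mathbb E[1/(F+1)]\le1/(4\ell^2)$. Condition on everything except these $F$ signs. The position after $32\ell^2$ steps then has fixed parity, and takes any one value with probability at most $(F+1)^{-1/2}$. It therefore lies in $(-\ell,\ell)$ with probability at most
$$\ell\,\mathbb E[(F+1)^{-1/2}]\le1/2.$$
This holds from any state and history. So, without glimpses, the expected remaining length of a passage is always at most $M:=64\ell^2$.

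With glimpses restored, a passage contains at least one with probability at most $M\varepsilon$. Applying this again after the first glimpse, it contains at least two with probability at most $(M\varepsilon)^2$.

*Condition (2).* Consider passages that contain no glimpse and in which the robot is spun while at 0. Negating the result of the first such spin, and of all later spins, reflects the rest of the path. This preserves its probability and its record, and exchanges the sides.

Without glimpses, there is a spin on step 1 with probability $1/2$. With a further probability $1/16$, there is no spin on step 1, a spin on step 2 sends the robot back to 0, and it is spun on step 3. Hence
$$\|P_{AA}-P_{AA}^*\|\le 7/16+M\varepsilon\le0.45.$$

*Condition (1).* Outcomes without glimpses have the same probability under $P_{UV}$ and $P_{AA}$. Outcomes with two or more glimpses contribute at most $(M\varepsilon)^2$ to the distance. It remains to treat outcomes with exactly one.

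Fix a step $t$ and a pair of marks $g$. Consider an auxiliary process in which the robot is shown $g$ on step $t$, whether or not that is true, and gets no other glimpse. This process does not depend on the marks. Let $(Y,H)$ be its state at the moment of the glimpse. For $|y|<\ell$, define
$$f(y,h)=\mathbf 1[\text{the view from }(y,h)\text{ is }g\text{ with blocks }U,V]-\mathbf 1[\text{it is }g\text{ with blocks }A,A],$$
and set $f=0$ elsewhere. If an outcome $\omega$ has $|\omega|$ steps, and its only glimpse is $g$ on step $t$, then
$$P_{UV}(\omega)-P_{AA}(\omega)=\varepsilon(1-\varepsilon)^{|\omega|-1}\;\mathbb E\big[\mathbf 1[\text{outcome}=\omega]\,f(Y,H)\big].\tag{3}$$

For fixed $h$, the function $f(\cdot,h)$ is a sum of at most four *pieces*, one for each place where $\beta$ or $\beta^R$ replaces $\alpha$ or $\alpha^R$. Each piece takes values in $\{-1,0,1\}$. It is supported on $N+1$ consecutive cells, all at distance at least $D$ from the joints. Because the signatures agree, its restriction to either parity class is orthogonal to every polynomial of degree less than $m$.

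If $t\le2k$, then $|Y|<D$ and (3) vanishes. Suppose that $t>2k$. We will show that the outcome leaves $Y$ so uncertain that the pieces nearly average to zero.

For $1\le i\le k$, call $i$ *usable* if steps $t-2i$ and $t+2i$ are both free and have opposite displacements. The number $K$ of usable indices is binomial with parameters $k$ and $1/32$, and is independent of the first $t-2k-1$ steps.

Let $\mathcal G$ consist of the spin times, the set of usable indices, and the results of all spins other than those on steps $t\pm2i$ with $i$ usable. Given $\mathcal G$, each usable pair of displacements is independently $(+1,-1)$ or $(-1,+1)$, with equal probability. Therefore $H$ is fixed, and $Y=y+2I$, where $y$ is fixed and $I$ is binomial with parameters $K$ and $1/2$.

These choices alter the path only between steps $t-2k$ and $t+2k$. The positions they alter stay within $4k$ of the fixed position $y_0$ occupied before step $t-2k$. Suppose that $f(Y,H)\ne0$ for at least one choice. Then $y_0$ is at least $D-2k=5k$ from both of $\pm\ell$, so no choice lets the robot reach $\pm\ell$ during these steps. The outcome is then the same for every choice.

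It follows that the sum of the absolute values of (3), over all $\omega$ with the given $t$ and $g$, is at most
$$\varepsilon\;\mathbb E\Big[\mathbf 1[\text{the passage lasts more than }t-2k-1\text{ steps}]\cdot\big|\mathbb E[f(Y,H)\mid\mathcal G]\big|\Big].\tag{4}$$

To bound the inner expectation, let $\phi(j)$ be the value of one piece at $y+2j$, and let $\hat\phi(\theta)=\sum_j\phi(j)e^{\mathrm ij\theta}$. For $|\theta|\le1/N$, the vanishing moments and Taylor's theorem give
$$|\hat\phi(\theta)|\le (N+1)/m!\le(N+1)e^{-m}.$$
For $1/N\le|\theta|\le\pi$, we have $|\hat\phi(\theta)|\le N+1$, while the characteristic function of $I$ has modulus $|\cos(\theta/2)|^K\le e^{-K/(8N^2)}$. Fourier inversion yields
$$\big|\mathbb E[\phi(I)\mid\mathcal G]\big|\le(N+1)\big(e^{-m}+e^{-K/(8N^2)}\big).$$
Moreover,
$$\mathbb E\,e^{-K/(8N^2)}\le\exp\Big(-\frac{k}{32}\cdot\frac1{16N^2}\Big)=e^{-m}\le\varepsilon.$$

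There are at most four pieces, and $K$ is independent of the indicator in (4). So (4) is at most $8(N+1)\varepsilon^2$ times the probability that a passage without glimpses lasts more than $t-2k-1$ steps. Summing over $t>2k$ and the four values of $g$ gives at most $32(N+1)M\varepsilon^2$. Altogether,
$$\|P_{UV}-P_{AA}\|\le\big(16(N+1)M+M^2\big)\varepsilon^2=O(m^{28})\,\varepsilon^2\le\varepsilon^{3/2}/6.\qquad∎$$

### 4.3 Putting the Levels Together

PROOF OF THEOREM 1. Fix $\varepsilon_0\le1/20$ as in Lemma 7, and define $\varepsilon_{j+1}=\varepsilon_j^{3/2}$. Let $A_0,B_0$ be the actual blocks given by Lemma 6 with $\delta=\varepsilon_0/6$. For $j\ge1$, let $A_j,B_j$ be the blocks given by Lemma 7 for visibility $\varepsilon_{j-1}$. They are $(\varepsilon_j/6)$-alike.

Fix $J\ge1$. Starting from any sequence $z_J\in\{0,1\}^{\mathbb Z}$, form
$$z_{j-1}=z_j[A_j,B_j]\quad(j=J,\dots,1),\qquad x=z_0[A_0,B_0].$$
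Let $A$ and $B$ be the words of actual cells into which a single 0 and a single 1 of $z_J$ expand, counting each joint with the block on its right.

These words are distinct, because each substitution is injective. They have equal length, because $A_j$ and $B_j$ contain the same number of each symbol for $j\ge1$. That length is at most
$$C p^{-1}\log(1/p)\prod_{j=0}^{J-1}C\big((3/2)^j\log(1/\varepsilon_0)\big)^7\;\le\;p^{-1}\log(1/p)\,e^{C_2J^2}$$
for an absolute constant $C_2$. Choose $J=\lfloor\sqrt{(\log\kappa)/C_2}\rfloor$. Then the length is at most $L$, and $J\ge1$ once $\kappa$ is large enough.

Now apply Lemma 4 a total of $J+1$ times. The $T$-step record of any policy in $x$ is generated within $T$ steps by a policy in the dim corridor $z_J$ of visibility $\varepsilon_J$. The latter policy does not depend on $z_J$ or on the starting state. By Section 3.1, any two such records are at distance at most $T\varepsilon_J$. Finally,
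$$\log(1/\varepsilon_J)=(3/2)^J\log(1/\varepsilon_0)\ge\exp(c\sqrt{\log\kappa}).\qquad∎$$

## 5 Related Work

### 5.1 Planning and Map Learning

Papadimitriou and Tsitsiklis [16] showed that finite-horizon POMDP planning is PSPACE-hard. That result limits our ability to find a good policy. In our examples, no good policy exists until the horizon is enormous.

Polynomial-time map learning is possible under various assumptions that keep uncertainty from accumulating. Basye, Dean and Vitter [1] use recognizable local features and landmarks. Dean et al. [4] allow noisy observations, but use deterministic movement and a distinguishing sequence. Corollary 2 shows that, with unnoticed reversals, even a perfect sensor and a list of two candidate maps do not suffice.

### 5.2 Scenery Reconstruction

For $p=1/2$, our problem is that of distinguishing *sceneries* seen along a random walk. Howard [8] studied the distinguishability of periodic sceneries, and Finucane, Tamuz and Yaari [6] studied reconstruction on finite abelian groups. These results allow unlimited observation time. For random sceneries, under conditions on the walk and the number of colors, Matzinger and Rolles [12] reconstruct a finite piece from polynomially many observations.

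Lindenstrauss [11] constructed infinite sceneries that cannot be distinguished with certainty. His is the closest earlier negative result, but it concerns a passive walk and nonperiodic sceneries. We know of no earlier superpolynomial lower bound for two-colored cycles under simple random walk.

### 5.3 Trace Reconstruction

A robot that always moves forward, but skips cells at random, observes a *deletion trace* of its corridor. Burudgunte, Valiant and Wang [2] showed that quasipolynomially many traces determine any word, for every fixed deletion probability below 1. A later preprint [14] reduces the number to $\exp(O((\log n)^3(\log\log n)^6))$, and [15] gives a lower bound of $n^{\Omega(\log\log n)}$.

Our lower bound exceeds these upper bounds. In the worst case, rare unnoticed reversals therefore cost more than skipping any fixed fraction of the cells. None of these results is used in our proofs.

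### 5.4 Sources of the Techniques

Finding two words with equal moments by counting is the classical argument for the Prouhet–Tarry–Escott problem. Related polynomials with small coefficients defeat first-order statistics in trace reconstruction [3,13]. Dudík and Schulman [5] nested substitutions to construct words of length $\exp(O(\log^2k))$ with the same counts of subsequences of length $k$. Our recursion is similar in spirit and has the same rate of growth. The signed sampling in Proposition 3 is the device known as probabilistic error cancellation [17].

The new ingredient is the reduction in Lemmas 4, 6 and 7. It lets a first-order cancellation be repeated at every scale against an arbitrary adaptive policy.

## 6 Extensions and Conclusions

Theorem 1 applies unchanged to a robot that also misreads marks or stalls at random, because our robot can imitate those faults using its seed. It also survives free returns to the starting state. There are at most $T$ episodes in $T$ steps, and coupling them one at a time replaces the factor $T$ in the theorem by $T^2$. The comparison with repeated deletion traces is therefore fair.

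Since the theorem covers all concatenations of $A$ and $B$, it limits mapping and localization as well. The robot learns essentially nothing about the sequence of copies that makes up its corridor, or about the copy in which it started.

Two questions remain. For fixed $p<1/2$, the worst-case time lies between $\exp(\exp(c\sqrt{\log n}))$ and $\exp(O(n))$, and we do not know where. Also, our construction depends on the robot's inability to hold a course over long distances. It does not determine the time needed by a robot that errs only when it chooses to turn.

## A Appendix

PROOF OF LEMMA 5. Let $a_t\in\{-1,+1\}$ be the displacement that the fixed actions would produce on step $t$, starting from heading $+1$, if there were no errors. The true displacement is $a_t\xi_t$, where $\xi_0=H_0$ and $\xi_t$ changes sign at each error. Put $\lambda=1-2p$, so that $\mathbb E[\xi_t\mid\xi_0,\dots,\xi_{t-1}]=\lambda\xi_{t-1}$. Define
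$$d_t=\sum_{j\ge0}\lambda^ja_{t+j},\qquad Z_t=Y_t+\lambda\xi_td_{t+1}.$$
Then $|d_t|\le1/(2p)$ and
$$Z_t-Z_{t-1}=(\xi_t-\lambda\xi_{t-1})\,d_t.$$
So $Z_t$ is a martingale with $|Z_t-Y_t|\le1/(2p)$. Its increments have size at most $1/p$ and conditional variance at most $4pd_t^2$.

Part (a) follows by optional stopping, since $\tau$ is finite with probability 1 and the stopped martingale is bounded.

For part (b), we measure progress by how much the intended path varies locally. Let $W=\lceil1/p\rceil$ and $b_t=a_1+\dots+a_t$. Let $I_i$ be the set of times $iW\le t<(i+1)W$. Let $\mu_i$ be the distribution of $b_t$ for $t$ uniform in $I_i\cup I_{i+1}$, and let $v_i$ be its variance. Consecutive values of $b_t$ differ by exactly 1, so $1/4\le v_i\le W^2$.

We will choose a small absolute constant $c_0$, and then choose $C_1$ large. Let $j$ be the least integer for which
$$v:=\sum_{i<j}v_i\ge c_0r^2/\log r,$$
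and set $T_0=(j+1)W$. The hypothesis gives $W\le2r/(C_1\log r)$. For large $C_1$ we therefore have $W^2\le v\le2c_0r^2/\log r$.

*The robot does not travel far.* Let $\bar b_i$ be the mean of $b_t$ on $I_i$, and put $e_t=b_t-\bar b_i$ for $t\in I_i$. Decomposing the variance $v_i$ shows that the mean of $e_t^2$ on $I_i$ is at most $2v_i$, and that $|\bar b_{i+1}-\bar b_i|\le2\sqrt{v_i}$.

Summation by parts gives
$$d_t=\sum_{u\ge t}2p\,\lambda^{u-t}(b_u-b_{t-1}),$$
where the weights sum to 1. Since $\lambda^W\le e^{-2}$, the weight is at most $Ce^{-l}/W$ when $t-1\in I_i$ and $u\in I_{i+l}$. Writing $b_u-b_{t-1}=e_u+(\bar b_{i+l}-\bar b_i)-e_{t-1}$, we obtain
$$|d_t|\le|e_{t-1}|+C\sum_{l\ge0}e^{-l}\sqrt{v_{i+l}}.$$
By the Cauchy–Schwarz inequality,
$$\sum_{t\le T_0}4pd_t^2\le C\sum_{i\le j}\sum_{l\ge0}e^{-l}v_{i+l}\le C(v+W^2)\le Cc_0r^2/\log r.$$

Freedman's inequality [7] says the following. If a martingale has increments of size at most $W$ and total conditional variance at most $\sigma^2$, then it ever moves $y$ or more from its start with probability at most $2\exp(-y^2/(2\sigma^2+2Wy))$. Apply it to $Z_0,\dots,Z_{T_0}$ with $y=r/2$. For small $c_0$ and large $C_1$, the bound is at most $1/r$. Since $|Y_t-Y_0|\le|Z_t-Z_0|+W$ and $W\le r/2$, the first claim foll.

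*The robot forgets a shift.* Let $X=(Y_{T_0}-Y_0-T_0)/2$, which is an integer. For a fixed heading $h$, let $q(z)=\Pr(X=z,\ H_{T_0}=h)$.

Either the even or the odd indices $i<j$ contribute at least $v/2$ to $v$. For those indices, the windows of steps $iW+1,\dots,(i+2)W$ are disjoint. Each window independently contains exactly one error with probability $2Wp(1-p)^{2W-1}\ge c$.

Condition on which windows have exactly one error, and on all errors outside those windows. This fixes the final heading. The remaining error times are independent and uniform in their windows. The contribution of such a window to $X$ has distribution $\mu_i$, up to a sign and a translation. Hence the Fourier transforms satisfy
$$|\hat q(\theta)|\le\exp\Big(-c\sum_i\big(1-|\hat\mu_i(\theta)|\big)\Big),\tag{A.1}$$
where the sum is over the selected indices.

We claim that, for $|\theta|\le\pi$,
$$1-|\hat\mu_i(\theta)|\ge c\,v_i\min(\theta^2,W^{-2}).\tag{A.2}$$
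The support of $\mu_i$ consists of $R$ consecutive integers, where $2\le R\le2W$, and each has mass at least $1/(2W)$.

- Suppose that $R|\theta|\le\pi$. For independent samples $b,b'$ from $\mu_i$, we have $1-|\hat\mu_i(\theta)|^2=\mathbb E[1-\cos(\theta(b-b'))]\ge c\theta^2v_i$.
- Suppose that $R|\theta|>\pi$. The distribution $\mu_i$ contains the uniform distribution on its support as a component of weight $R/(2W)$. The transform of that uniform distribution has modulus at most $1/(R\sin(\pi/(2R)))\le1/\sqrt2$. Thus $1-|\hat\mu_i(\theta)|\ge cR/W\ge cv_i/W^2$.

This proves (A.2). Combining it with (A.1) and Parseval's identity,
$$\sum_z\big(q(z)-q(z-1)\big)^2\le\frac1{2\pi}\int_{-\pi}^{\pi}\theta^2|\hat q(\theta)|^2\,d\theta\le Cv^{-3/2}+Ce^{-cv/W^2}.$$
For large $C_1$, the right side is at most $C(\log r)^{3/2}/r^3$.

Apply the Cauchy–Schwarz inequality to the $O(r)$ terms with $|2z+T_0|\le r+2$, and use the first claim to bound the other terms. This gives
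$$\sum_z|q(z)-q(z-1)|\le C(\log r)^{3/4}/r+2/r.$$
Moving the start by two cells shifts $q$ by one. Summing over the two headings proves the second claim. ∎

## References

[1] K. Basye, T. Dean, and J. S. Vitter. Coping with uncertainty in map learning. In *Proceedings of IJCAI*, 1989.

[2] A. Burudgunte, P. Valiant, and H. Wang. Quasipolynomial trace reconstruction. arXiv:2607.04073, 2026.

[3] A. De, R. O'Donnell, and R. A. Servedio. Optimal mean-based algorithms for trace reconstruction. In *Proceedings of STOC*, 2017.

[4] T. Dean, D. Angluin, K. Basye, S. Engelson, L. Kaelbling, E. Kokkevis, and O. Maron. Inferring finite automata with stochastic output functions and an application to map learning. *Machine Learning*, 18, 1995.

[5] M. Dudík and L. J. Schulman. Reconstruction from subsequences. *Journal of Combinatorial Theory, Series A*, 103, 2003.

[6] H. Finucane, O. Tamuz, and Y. Yaari. Scenery reconstruction on finite abelian groups. *Stochastic Processes and their Applications*, 124, 2014.

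[7] D. A. Freedman. On tail probabilities for martingales. *Annals of Probability*, 3, 1975.

[8] C. D. Howard. Orthogonality of measures induced by random walks with scenery. *Combinatorics, Probability and Computing*, 5, 1996.

[9] L. P. Kaelbling, M. L. Littman, and A. R. Cassandra. Planning and acting in partially observable stochastic domains. *Artificial Intelligence*, 101, 1998.

[10] A. Krishnamurthy, A. Agarwal, and J. Langford. PAC reinforcement learning with rich observations. In *Advances in Neural Information Processing Systems*, 2016.

[11] E. Lindenstrauss. Indistinguishable sceneries. *Random Structures and Algorithms*, 14, 1999.

[12] H. Matzinger and S. W. W. Rolles. Reconstructing a piece of scenery with polynomially many observations. *Stochastic Processes and their Applications*, 107, 2003.

[13] F. Nazarov and Y. Peres. Trace reconstruction with $\exp(O(n^{1/3}))$ samples. In *Proceedings of STOC*, 2017.

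[14] OpenAI. A latest-anchor induction with spectrally compact masks for worst-case trace reconstruction. Preprint, github.com/openai/math, October 2026.

[15] OpenAI. Quantitative lower bounds for trace reconstruction. Preprint, github.com/openai/math, September 2026.

[16] C. H. Papadimitriou and J. N. Tsitsiklis. The complexity of Markov decision processes. *Mathematics of Operations Research*, 12, 1987.

[17] K. Temme, S. Bravyi, and J. M. Gambetta. Error mitigation for short-depth quantum circuits. *Physical Review Letters*, 119, 2017.
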